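\documentclass[11pt,oneside,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Negative Weights in the Discrete Time Quantum Consensus:\\ The Order of the Largest Speed-Up}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence rate of the discrete time quantum consensus algorithm has been optimized with the help of Aldous' spectral gap theorem, which requires nonnegative weights.
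This paper determines how much is gained when the weights may have either sign. The update is then linear and trace preserving, but it need not be a quantum channel.
For a connected network of $N$ qudits with maximum degree $\Delta$, it is shown that the optimal spectral gap grows by at most a constant times
$\min\{\ln\Delta,\ \ln N/\ln\ln N\}$.
This order is attained for every qudit dimension $d$, with constants independent of $d$.
On the networks that attain it, signed weights come arbitrarily close to the optimal rate of the complete graph.
The upper bound extends to all two-body linear updates that fix the consensus states, if the rate is measured by the Hilbert--Schmidt contraction per step.
The construction rests on an approximation of swap correlations by a difference of two Gram matrices, with an error that depends neither on $d$ nor on the size of the network.
It also gives Aldous' identity for signed weights obtained from a convergent positive semidefinite averaging matrix by replacing each vertex with a sufficiently large block.
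\end{abstract}

\section{Introduction}

The speed of a distributed averaging algorithm is set by the Second Largest Eigenvalue Modulus (SLEM) of its weight matrix.
Xiao and Boyd \cite{XB} minimized the SLEM by semidefinite programming and observed that some optimal weights can be negative.
Negative weights do not change the order of the convergence time on a path \cite{OT}, and conditions under which they keep the Laplacian positive semidefinite are given in \cite{ZB}.

In a quantum network, consensus means convergence to the average of the initial state over all permutations of the qudits.
It is reached by swapping neighbors, in discrete time \cite{MST} or in continuous time \cite{SDPJ,Jc}.
Jafarizadeh \cite{J} posed the Fastest Discrete Time Quantum Consensus (FDTQC) problem, which asks for the swap weights with the least SLEM.
For $N\le d^2+1$ he reduced it to a semidefinite program of size $N$ and solved that program for many topologies.

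The update in \cite{J} is introduced with positive weights, while the optimization problem is written, as in \cite{XB}, with no sign constraint.
The reduction uses Aldous' conjecture, proved in \cite{CLR}, and this theorem fails for signed weights.
Thus \cite{J} finds the optimum over nonnegative weights.
Later work relates the top of the spectrum to Quantum Max $d$-Cut \cite{KSV}, and compares the whole spectrum with that of the complete graph \cite{AK,HKS,Alon}.
These comparisons also require nonnegative weights.
We know of no earlier bound on the gain from negative weights in the FDTQC problem, and of no example in which that gain is unbounded.

In this paper we find the order of the largest gain.
Write $g=1-\mathrm{SLEM}$ for the spectral gap of the update, and put
\begin{equation}\label{eq:T}
T(N,\Delta)=\min\Big\{\ln\Delta,\ \frac{\ln N}{\ln\ln N}\Big\}.
\end{equation}
Among connected networks with at most $N$ qudits and maximum degree at most $\Delta$, the largest ratio between the optimal $g$ over real weights and the optimal $g$ over nonnegative weights is $\Theta(T(N,\Delta))$, uniformly in $d\ge2$ (Theorem~\ref{thm:main}).
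In particular, the optimum of \cite{J} is beaten by an unbounded factor inside the range $N\le d^2$ treated there.
No two-body linear update that fixes the consensus states has a better Hilbert--Schmidt contraction factor than the best signed swaps (Lemma~\ref{lem:twobody}).

First we find a substitute for Aldous' theorem.
We show that swap correlations between blocks of qudits are close to a difference of two Gram matrices.
Finite de Finetti theorems give approximations of this kind with errors that grow with the local dimension \cite{CKMR,JWX}, which makes them unsuitable when $d^2\ge N$.
Our error does not depend on the dimension.
It follows that for signed weights that are constant on large blocks, one classical SLEM controls the spectra of all induced graphs (Theorem~\ref{thm:block}).

Next we bound the gain on every topology, by testing the Laplacian on random functions built from the dual solution of the nonnegative problem (Theorem~\ref{thm:upper}).
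In the last stage we construct topologies that meet this bound, by sampling a Chebyshev polynomial of a random walk on a torus of high dimension (Theorem~\ref{thm:example}).

An update with a negative weight is not completely positive, so the speed-up concerns the optimization problem and is not claimed for quantum channels.
The results have a direct physical meaning for exchange Hamiltonians, where negative weights are antiferromagnetic couplings (Section~\ref{sec:worst}).
The constants are not optimized, and the examples are very large.

Section~\ref{sec:pre} collects the background, and Section~\ref{sec:model} formulates the problem with real weights.
Section~\ref{sec:spectrum} studies the spectrum of the induced graphs.
Section~\ref{sec:opt} contains the bound and the construction, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.
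The all-ones vector is $\one$, and $J_n$ is the $n\times n$ all-ones matrix.

\subsection{Graph Theory}

Throughout, $\G=\{\mathcal V,\mathcal E\}$ is a connected simple graph on $\mathcal V=\{1,\dots,N\}$, with $N\ge3$ and maximum degree $\Delta\ge 2$.
The complete graph is $\mathcal K_N$.
For real edge weights $w$ with sum $W$, the Laplacian $L(w)$ is the symmetric matrix with
$f^*L(w)f=\sum_{\{i,j\}\in\mathcal E}w_{ij}|f_i-f_j|^2$.

\begin{definition}[Absolute algebraic connectivity \cite{Fiedler}, normalized to $W=1$]
$$a(\G)=\max\{\lambda_2(L(w)):\ w\ge0,\ W=1\},$$
where $\lambda_2$ is the second smallest eigenvalue.
\end{definition}

Since $\tr L(w)=2W$, we have $0<a(\G)\le a(\mathcal K_N)=2/(N-1)\le1$.
We use the following known dual description \cite{GHW}.

\begin{lemma}\label{lem:dual}
There are vectors $u_1,\dots,u_N\in\R^N$ with $\sum_iu_i=0$, $\sum_i\|u_i\|^2=1/a(\G)$, and $\|u_i-u_j\|\le1$ for every edge $\{i,j\}$.
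\end{lemma}

\begin{proof}
For $w\ge0$, $\lambda_2(L(w))$ is the minimum of $\tr(L(w)X)$ over $X\succeq0$ with $\tr X=1$ and $X\one=0$.
By the minimax theorem, one such $X$ satisfies $X_{ii}+X_{jj}-2X_{ij}\le a(\G)$ on all edges.
Take vectors with Gram matrix $X/a(\G)$.
\end{proof}

\subsection{Permutation Modules \& Specht Modules}

For a partition $\mu$, let $M^\mu$ be the permutation module, $S^\mu$ the Specht module, and $\mu'$ the conjugate partition.
All these modules are taken real and orthogonal.
For self-adjoint elements of the group algebra, $A\preceq B$ means that the inequality holds in every Specht module, and hence in every unitary representation.
Put
$$\cL(w)=\sum_{\{i,j\}\in\mathcal E}w_{ij}\big(1-(i\,j)\big),\qquad
\cL_K=\frac1N\sum_{1\le i<j\le N}\big(1-(i\,j)\big).$$
The matrix of $\cL(w)$ on $M^\mu$ is the Laplacian of the induced graph of $\mu$ in \cite{J}.
On $M^{(N-1,1)}$ it is $L(w)$.
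We need three standard facts \cite{Sagan,Mac} and Aldous' theorem.

\begin{itemize}
\item \emph{Young's rule.} $S^\nu$ occurs in $M^\mu$ exactly when $\nu\unrhd\mu$, and the trivial module occurs once.
\item \emph{Pieri's rules.} Inducing the product of $S^\mu$ with the trivial module of $S_r$ gives the sum of all $S^\nu$ where $\nu$ is obtained by adding $r$ boxes to $\mu$, no two in one column. For the sign module, read ``row'' in place of ``column''.
\item \emph{Content formula.} The sum of all transpositions acts on $S^\mu$ as the scalar $c(\mu)=\sum_j\binom{\mu_j}2-\sum_j\binom{\mu'_j}2$.
\item \emph{Aldous' theorem} \cite{CLR}. If $w\ge0$ and $\mu\ne(N)$, every eigenvalue of $\cL(w)$ on $S^\mu$ is at least $\lambda_2(L(w))$.
\end{itemize}

So $\cL_K$ acts on $S^\mu$ as $\theta_\mu=\big(\binom N2-c(\mu)\big)/N$.
From $c(\mu)\le N(\mu_1-1)/2$ and the values $\theta_{(N-2,2)}=2-2/N$ and $\theta_{(N-2,1,1)}=2$, we get
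\begin{equation}\label{eq:theta}
\theta_\mu\ge\frac{N-\mu_1}2,\qquad\text{and}\qquad
\theta_\mu\ge\frac32\quad\text{if } N\ge4,\ \mu_1\le N-2.
\end{equation}

\subsection{Three Inequalities}

\begin{itemize}
\item \emph{Bernstein} \cite{Boas}. If $F$ is a finite sum of cosines with real frequencies of modulus at most $\omega$, then $\sup_\R|F''|\le\omega^2\sup_\R|F|$.
\item \emph{Gaussian Poincar\'e} \cite{BLM}. If $\gamma$ is a standard Gaussian vector and $F$ is smooth and Lipschitz, then $\Var F(\gamma)\le\E\|\nabla F(\gamma)\|^2$.
\item \emph{Hoeffding} \cite{BLM}. The average of $M$ independent variables with values in $[-B,B]$ differs from its mean by more than $\eta$ with probability at most $2e^{-M\eta^2/(2B^2)}$.
\end{itemize}

\section{Discrete Time Quantum Consensus with Real Weights}\label{sec:model}

\subsection{Evolution of the Quantum Network}

Place a qudit of dimension $d\ge2$ at each vertex, and let $U_{ij}$ swap qudits $i$ and $j$.
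The state update equation is
\begin{equation}\label{eq:update}
\rho(t+1)=\rho(t)+\sum_{\{i,j\}\in\mathcal E}w_{ij}\big(U_{ij}\rho(t)U_{ij}^\dagger-\rho(t)\big).
\end{equation}
With the Hilbert--Schmidt inner product, the matrices $\rho$ lie in $(\mathbb C^D)^{\otimes N}$, where $D=d^2$.
Conjugation by $U_{ij}$ exchanges two tensor factors.
Hence the update is $I-L_Q(w)$, where $L_Q(w)$ is the matrix of $\cL(w)$ on this space.
Let $\Pi$ be the orthogonal projection onto the permutation invariant vectors, so that $\Pi\rho(0)$ is the consensus state.

\begin{definition}[Optimal spectral gaps]
Put $\mathrm{SLEM}(w)=\|I-L_Q(w)-\Pi\|$ and $g(w)=1-\mathrm{SLEM}(w)$.
Let $g_d(\G)$ be the supremum of $g(w)$ over real weights, and $g_d^+(\G)$ the supremum over nonnegative weights.
\end{definition}

On the kernel of $\Pi$, the spectrum of $L_Q(w)$ lies in $[g(w),2-g(w)]$.
The space $(\mathbb C^D)^{\otimes N}$ contains a copy of $M^{(N-1,1)}$. Therefore, if $g(w)>0$,
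\begin{equation}\label{eq:basic}
0\preceq L_Q(w)\preceq2I,\qquad L(w)\succeq g(w)\,(I-J_N/N).
\end{equation}

\subsection{Nonnegative Weights and General Two-Body Updates}

Write $a=a(\G)$.
In our notation the programs of \cite{J} have the values $g_d^+=2a/(2+a)$ for $N\le d^2$, and $g_d^+=a$ for $N=d^2+1$.
The order is the same for all $N$ and $d$.

\begin{lemma}\label{lem:plus}
$\frac23a\le\frac{2a}{2+a}\le g_d^+(\G)\le\frac83a$.
\end{lemma}

\begin{proof}
Scale the weights attaining $a$ so that $W=2/(2+a)$.
On $\ker\Pi$ the eigenvalues of $L_Q$ are at least $2a/(2+a)$ by Aldous' theorem, and at most $2W=2-2a/(2+a)$.
Conversely, let $w\ge0$ and $g(w)>0$.
The mean eigenvalue of $L_Q(w)$ is $(1-1/D)W$, so \eqref{eq:basic} gives $W\le8/3$ and $g(w)\le\lambda_2(L(w))\le aW$.
\end{proof}

In particular $g_d(\mathcal K_N)\ge2/N$.
The SLEM is convex in $w$ and invariant under relabeling of the vertices.
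Thus $g_d(\mathcal K_N)$ is attained by a positive multiple of $\cL_K$, and negative weights gain nothing on the complete graph.

Signed swaps are also optimal in a much larger class of updates.

\begin{lemma}\label{lem:twobody}
Let $\Phi=\sum_{e\in\mathcal E}\Phi_e$, where $\Phi_e$ is an arbitrary linear map on the matrices of the two qudits of $e$, tensored with the identity on the others.
If $\Phi\Pi=\Pi$, then $\|\Phi-\Pi\|\ge1-g_d(\G)$.
\end{lemma}

\begin{proof}
Average $\Phi$ over conjugation by $V^{\otimes N}$, with $V$ Haar distributed in $U(D)$, and take the self-adjoint part.
Both operations fix $\Pi$, preserve the identity $\Pi\Phi\Pi=\Pi$, and do not increase $\|\Phi-\Pi\|$.
The commutant of all $V\otimes V$ is spanned by the identity and the exchange of the two factors.
The result is therefore $cI-L_Q(w)$ with $c$ and $w$ real, and $\Pi\Phi\Pi=\Pi$ forces $c=1$.
\end{proof}

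\section{Spectrum of Induced Graphs with Signed Weights}\label{sec:spectrum}

With signed weights, $L(w)$ alone does not decide convergence.
Give the sides of a square weight $1$ and its diagonals weight $-t$.
The eigenvalues on $S^{(3,1)}$ are $2-2t$, $2-2t$ and $4$.
The module $S^{(2,2)}$ factors through $S_3$, where the weights become those of a triangle with sides $2,2,-2t$, so its eigenvalues are $2-4t$ and $6$.
For $1/2<t<1$, a small positive multiple of these weights gives a convergent classical algorithm and a divergent quantum one.
We show that large blocks remove this obstruction.

\subsection{Swap Correlations and Gram Matrices}

For subsets $Y,Y'$ of a finite set, define
$$\Omega(Y,Y')=\sum_{i\in Y,\ j\in Y',\ i\ne j}(i\,j).$$
A vector is \emph{symmetric} on $Y$ if every transposition inside $Y$ fixes it, and \emph{antisymmetric} on $Y$ if every such transposition negates it.

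The proof of the next lemma splits a bosonic state at a balanced beam splitter, a device familiar from lossy interferometry \cite{EMD}.
It then passes from a matrix to its absolute value, in the manner of Araki and Yamagami \cite{AY}.

\begin{lemma}\label{lem:gram}
Let $Y_1,\dots,Y_r$ partition $\{1,\dots,k\}$, with $|Y_\alpha|=m_\alpha$.
Let $f$ be a unit vector in an orthogonal representation of $S_k$, symmetric on every $Y_\alpha$, and put $C_{\alpha\beta}=\langle f,\Omega(Y_\alpha,Y_\beta)f\rangle$.
There is a positive semidefinite matrix $K$ with
$$0\le K_{\alpha\beta}-C_{\alpha\beta}\le m_\alpha+m_\beta\qquad\text{for all }\alpha,\beta.$$
\end{lemma}

\begin{proof}
Split the representation into orthogonal irreducible summands.
The components of $f$ are symmetric on each $Y_\alpha$, and $C$ is a convex combination of the matrices of the normalized components.
Every irreducible module embeds in $(\R^k)^{\otimes k}$, so we may assume $f\in(\R^k)^{\otimes k}$.

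\emph{Polynomial model.}
Let $\mathcal F$ be the space of real polynomials of degree at most $k$ in variables $z_{\alpha p}$, with $\alpha\le r$ and $p\le k$.
Give it the inner product in which monomials are orthogonal and $\|z^\nu\|^2=\nu!$.
This inner product is invariant under orthogonal changes of variables.
Send $e_{p_1}\otimes\dots\otimes e_{p_k}$ to
$\prod_\alpha\big((m_\alpha!)^{-1/2}\prod_{i\in Y_\alpha}z_{\alpha p_i}\big)$.
This map is an isometry on the vectors that are symmetric on every $Y_\alpha$, and we identify $f$ with its image.

Let $\partial_{\alpha p}$ denote differentiation on $\mathcal F$, and put
$$F_{\alpha\beta}=\sum_pz_{\alpha p}\partial_{\beta p}=\sum_p\partial_{\alpha p}^T\partial_{\beta p},\qquad\text{so that}\qquad F_{\alpha\beta}^T=F_{\beta\alpha}.$$
For all $\alpha,\beta$, equal or not,
$$F_{\beta\alpha}F_{\alpha\beta}=F_{\beta\beta}+\sum_{p,q}z_{\beta q}z_{\alpha p}\partial_{\alpha q}\partial_{\beta p}.$$
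The last sum exchanges the labels of two distinct factors, one from $Y_\alpha$ and one from $Y_\beta$, so it represents $\Omega(Y_\alpha,Y_\beta)$.
Also $F_{\beta\beta}f=m_\beta f$. Hence
$\|F_{\alpha\beta}f\|^2=C_{\alpha\beta}+m_\beta$.

\emph{Splitting.}
Take two sets of variables $x,y$, and let $\psi(x,y)=f((x+y)/\sqrt2)\in\mathcal F\otimes\mathcal F$.
Fix $F=F_{\alpha\beta}$, and let $F^x$ and $F^y$ be its actions on $x$ and on $y$.
In the orthogonal coordinates $z=(x+y)/\sqrt2$ and $z'=(x-y)/\sqrt2$,
$$(F^x+F^y)\psi=(Ff)(z),\qquad (F^x-F^y)\psi=\sum_pz'_{\alpha p}\,(\partial_{\beta p}f)(z).$$
These two polynomials are orthogonal, and their squared norms are $C_{\alpha\beta}+m_\beta$ and $m_\beta$.
In an orthonormal basis of $\mathcal F$, the coefficients of $\psi$ form a real symmetric matrix $\Psi$.
The polynomials $F^x\psi$ and $F^y\psi$ correspond to $F\Psi$ and $\Psi F^T$.
Using also the same identities with $\alpha$ and $\beta$ exchanged, we obtain
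\begin{align}
4\|F\Psi\|_F^2&=C_{\alpha\beta}+2m_\beta,&4\|F^T\Psi\|_F^2&=C_{\alpha\beta}+2m_\alpha,\label{eq:norms}\\
\|F\Psi-\Psi F^T\|_F^2&=m_\beta,&\|F^T\Psi-\Psi F\|_F^2&=m_\alpha.\label{eq:diffs}
\end{align}

\emph{The Gram matrix.}
With $|\Psi|=(\Psi^2)^{1/2}$, define
$$K_{\alpha\beta}=4\tr\big(|\Psi|F_{\alpha\beta}|\Psi|F_{\beta\alpha}\big)
=4\sum_{p,q}\tr\Big[\big(\partial_{\alpha p}|\Psi|\partial_{\alpha q}^T\big)^T\big(\partial_{\beta p}|\Psi|\partial_{\beta q}^T\big)\Big].$$
The second expression shows that $K$ is a Gram matrix.
Let $\phi_{ij}$ be the entries of $F$ in an orthonormal eigenbasis of $\Psi$, with eigenvalues $\psi_i$.
Then
$$K_{\alpha\beta}=2\sum_{i,j}\phi_{ij}^2(\psi_i^2+\psi_j^2)-2\sum_{i,j}\phi_{ij}^2(|\psi_i|-|\psi_j|)^2.$$
By \eqref{eq:norms}, the first term equals $C_{\alpha\beta}+m_\alpha+m_\beta$.
For the second term, note that
$$(\phi_{ij}^2+\phi_{ji}^2)(|\psi_i|-|\psi_j|)^2\le(\phi_{ij}\psi_j-\psi_i\phi_{ji})^2+(\phi_{ji}\psi_j-\psi_i\phi_{ij})^2.$$
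Summing over $i,j$ and using \eqref{eq:diffs} shows that the subtracted term lies in $[0,m_\alpha+m_\beta]$.
\end{proof}

For a real symmetric matrix $A$, put $\kappa(A)=\max_x\sum_y|A_{xy}|$, so that $\|A\|\le\kappa(A)$.
We now remove the symmetry assumption by cutting Young diagrams into rows and columns, as is done in the asymptotic character theory of \cite{VK}.

\begin{lemma}\label{lem:exchange}
Let $X_1,\dots,X_n$ be disjoint sets of sizes $k_x\le M$, possibly empty, and let $k=\sum_xk_x$.
For every real symmetric $n\times n$ matrix $A$, in every orthogonal representation of the symmetric group of $\bigcup_xX_x$,
$$\Big\|\sum_{x,y}A_{xy}\,\Omega(X_x,X_y)\Big\|\le\|A\|\sum_xk_x^2+8\kappa(A)\sqrt M\,k.$$
\end{lemma}

\begin{proof}
The operator is self-adjoint and commutes with the permutations inside each $X_x$.
An eigenspace for an eigenvalue of largest modulus therefore contains a tensor product of Specht modules, one for each $X_x$.

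Consider the diagram belonging to $X_x$, and let $e\le\sqrt M$ be the side of the largest square inside it.
The diagram can be built by adding its first $e$ rows one at a time, and then the remaining parts of its first $e$ columns.
By Pieri's rules and Frobenius reciprocity, we can split $X_x$ into at most $2\sqrt M$ cells so that the Specht module contains a nonzero vector that is symmetric or antisymmetric on each cell.
The tensor product of these vectors, normalized, is an eigenvector $f$.
Denote the cells by $Y_\alpha$ and their sizes by $m_\alpha$, and put $C_{\alpha\beta}=\langle f,\Omega(Y_\alpha,Y_\beta)f\rangle$.

Lemma~\ref{lem:gram}, applied to the union of the symmetric cells, gives a matrix $K^+$.
Applied to the union of the antisymmetric cells, after tensoring with the sign representation, it gives a matrix $K^-$.
Extend both by zeros.

Suppose that $Y_\alpha$ is symmetric and $Y_\beta$ is antisymmetric.
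By Pieri's rules, $f$ generates under the permutations of $Y_\alpha\cup Y_\beta$ only the shapes $(m_\alpha+1,1^{m_\beta-1})$ and $(m_\alpha,1^{m_\beta})$.
The transpositions inside the two cells contribute $\binom{m_\alpha}2-\binom{m_\beta}2$.
Subtracting this from the content formula gives $-m_\beta\le C_{\alpha\beta}\le m_\alpha$.
Thus for every pair of cells,
$$|C_{\alpha\beta}-K^+_{\alpha\beta}+K^-_{\alpha\beta}|\le m_\alpha+m_\beta,\qquad
K^+_{\alpha\beta}+K^-_{\alpha\beta}\le m_\alpha m_\beta+m_\alpha+m_\beta.$$

Let $G^\pm_{xy}$ be the sum of $K^\pm_{\alpha\beta}$ over $Y_\alpha\subseteq X_x$ and $Y_\beta\subseteq X_y$.
Both matrices $G^\pm$ are positive semidefinite, and
$$\big|\langle f,\Omega(X_x,X_y)f\rangle-G^+_{xy}+G^-_{xy}\big|\le2\sqrt M(k_x+k_y),\qquad
G^+_{xx}+G^-_{xx}\le k_x^2+4\sqrt M\,k_x.$$
Since $|\tr(AG^\pm)|\le\|A\|\tr G^\pm$, the eigenvalue of $f$ has modulus at most
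$\|A\|\big(\sum_xk_x^2+4\sqrt Mk\big)+4\kappa(A)\sqrt Mk$.
\end{proof}

\subsection{Block Weights}

\begin{definition}[Block weights]
Let $N=nM$, and split the vertices into blocks $B_1,\dots,B_n$ of size $M$.
For a real symmetric $n\times n$ matrix $A$, put $\hat A_{ij}=A_{xy}/M$ for $i\in B_x$ and $j\in B_y$, including $x=y$, and define
$$\cL_A=\sum_{i<j}\hat A_{ij}\big(1-(i\,j)\big).$$
\end{definition}

The map $A\mapsto\cL_A$ is linear, and $\cL_{J_n/n}=\cL_K$.

\begin{lemma}\label{lem:almost}
If $A\one=\one$ and $\|A\|\le1$, then $\cL_A\succeq-12\,\kappa(A)M^{-1/2}\,\cL_K$.
\end{lemma}

\begin{proof}
Both sides vanish on the trivial module.
Let $\mu\ne(N)$ and $k=N-\mu_1$.
By Young's rule, $S^\mu$ occurs in the space of functions on tuples $\mathbf i=(i_1,\dots,i_k)$ of distinct vertices.
Take a unit vector $f$ in this space and extend it by zero to all $k$-tuples.
Let $\hat A^{(r)}$ denote $\hat A$ acting on coordinate $r$, and let $\mathbf i^{rs}$ be $\mathbf i$ with coordinates $r$ and $s$ exchanged.
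At a tuple of distinct vertices,
\begin{equation}\label{eq:tuple}
(\cL_Af)(\mathbf i)=kf(\mathbf i)-\sum_r(\hat A^{(r)}f)(\mathbf i)-\sum_{r<s}\hat A_{i_ri_s}f(\mathbf i)-\sum_{r<s}\hat A_{i_ri_s}f(\mathbf i^{rs}).
\end{equation}
Indeed, $\hat A$ has row sums $1$, so the first two terms account correctly for all moves to unoccupied vertices.
To a pair $r<s$ they assign $2\hat A_{i_ri_s}f(\mathbf i)$, whereas $\cL_A$ assigns $\hat A_{i_ri_s}(f(\mathbf i)-f(\mathbf i^{rs}))$.
This is the identity used by Alon \cite[Lemma 5.2]{Alon} for nonnegative weights.
Here we must bound its three sums without a sign condition.
Let $k_x=k_x(\mathbf i)$ count the coordinates in $B_x$, and put
$Z=\sum_{\mathbf i}f(\mathbf i)^2\sum_xk_x(\mathbf i)^2$.

For the first sum, fix all coordinates except $r$, and call the resulting function of one vertex $h$.
Since $\|A\|\le1$,
$$\langle h,\hat Ah\rangle\le\frac1M\sum_x\Big(\sum_{i\in B_x}h(i)\Big)^2.$$
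When coordinate $r$ lies in $B_x$, the other coordinates leave $M-k_x+1$ vertices of $B_x$ free, and $h$ vanishes on the rest of $B_x$.
The Cauchy--Schwarz inequality therefore gives
$$\sum_r\langle f,\hat A^{(r)}f\rangle\le\frac1M\sum_{\mathbf i}f(\mathbf i)^2\sum_xk_x(M-k_x+1)=k+\frac{k-Z}M.$$

For the second sum,
$\sum_{r<s}\hat A_{i_ri_s}=\big(\sum_{x,y}A_{xy}k_xk_y-\sum_xA_{xx}k_x\big)/(2M)$.
Its quadratic form is at most $(Z+k)/(2M)$.

The third sum preserves the set $X$ of occupied vertices.
On the orderings of $X$ it acts as $\frac1{2M}\sum_{x,y}A_{xy}\Omega(X\cap B_x,X\cap B_y)$.
By Lemma~\ref{lem:exchange}, its quadratic form is at most $(Z+8\kappa(A)\sqrt Mk)/(2M)$.

The terms in $Z$ cancel. As $\kappa(A)\ge1$,
$$\langle f,\cL_Af\rangle\ge-\frac{3k}{2M}-\frac{4\kappa(A)k}{\sqrt M}\ge-\frac{6\kappa(A)k}{\sqrt M}.$$
Finally, $k\le2\theta_\mu$ by \eqref{eq:theta}.
\end{proof}

\begin{theorem}\label{thm:block}
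Let $P$ be a real symmetric $n\times n$ matrix, with entries of either sign, such that $P\one=\one$ and $s=\|P-J_n/n\|<1$.
Put $\epsilon=36\kappa(P)/\sqrt M$. Then
\begin{equation}\label{eq:compare}
(1-s-\epsilon)\,\cL_K\preceq\cL_P\preceq(1+s+\epsilon)\,\cL_K.
\end{equation}
Suppose also that $P$ is positive semidefinite and $\epsilon\le(1-s)/3$.
Then for every partition $\mu\ne(N)$, the Laplacian $\cL_P$ on $M^\mu$ is positive semidefinite and its second smallest eigenvalue is exactly $1-s$.
\end{theorem}

\begin{proof}
If $s=0$, then $\cL_P=\cL_K$ and \eqref{eq:compare} is clear.
Otherwise let $A_\pm=J_n/n\pm(P-J_n/n)/s$.
These matrices fix $\one$, have norm $1$, and satisfy $s\kappa(A_\pm)\le s+\kappa(P)+1\le3\kappa(P)$.
Lemma~\ref{lem:almost} gives
$$s\cL_K\pm(\cL_P-\cL_K)=s\cL_{A_\pm}\succeq-\epsilon\cL_K,$$
which is \eqref{eq:compare}.

On $M^{(N-1,1)}$ the matrix of $\cL_P$ is $I-\hat P$, and the spectrum of $\hat P$ is that of $P$ together with zeros.
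Under the additional assumptions, the least eigenvalue on $S^{(N-1,1)}$ is therefore $1-s$.
These assumptions force $N\ge4$.
By \eqref{eq:theta} and \eqref{eq:compare}, all eigenvalues on the other nontrivial Specht modules are at least $\frac32\cdot\frac23(1-s)$.
Young's rule completes the proof.
\end{proof}

\begin{corollary}\label{cor:block}
Let $P$, $s$ and $\epsilon$ be as in \eqref{eq:compare}, with $\delta=s+\epsilon<1$.
If $\G$ contains every pair $i\ne j$ with $\hat P_{ij}\ne0$, then
$g_d(\G)\ge\frac{1-\delta}{1+\delta}\,g_d(\mathcal K_N)$ for every $d\ge2$.
\end{corollary}

\begin{proof}
Let $\tau\cL_K$ attain $g^*=g_d(\mathcal K_N)$.
By \eqref{eq:compare}, the spectrum of $\tau\cL_P/(1+\delta)$ on $\ker\Pi$ lies in $[\frac{1-\delta}{1+\delta}g^*,\,2-g^*]$.
\end{proof}

\section{Optimization of the SLEM over Real Weights}\label{sec:opt}

We first bound the optimal gap for all topologies, and then give topologies for which the bound has the right order.

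\subsection{A Bound for All Topologies}

Throughout this subsection, fix real weights with $g(w)>0$.
Write $L=L(w)$ and $\cD(f)=f^*Lf$.
By \eqref{eq:basic}, $\cD$ is nonnegative.
The first lemma is the $\pi/2$ rounding argument of \cite{Nesterov}.

\begin{lemma}\label{lem:bounded}
Every random vector $f\in\mathbb C^N$ satisfies $\E\,\cD(f)\le4\pi\max_i\E|f_i|^2$.
\end{lemma}

\begin{proof}
Choose orthonormal vectors $e_{+},e_{-}\in\mathbb C^D$.
For $\varepsilon\in\{\pm1\}^N$, the expectation of $L_Q(w)$ in $\bigotimes_ie_{\varepsilon_i}$ is $\cD(\varepsilon)/4$.
Hence $\cD(\varepsilon)\le8$.
Let $X\succeq0$ be real with unit diagonal, and let $\varepsilon$ be the signs of a centered Gaussian vector with covariance $X$.
Then $\E\varepsilon_i\varepsilon_j=\frac2\pi\arcsin X_{ij}$.
The power series of $\arcsin$ and the Schur product theorem give $\E\varepsilon\varepsilon^T\succeq\frac2\pi X$, so $\tr(LX)\le4\pi$.
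Since $L\succeq0$, the same bound holds when the diagonal of $X$ is at most $1$.
Apply it to a multiple of $\operatorname{Re}\E ff^*$.
\end{proof}

The weights may be negative, so $\cD(h)$ is not monotone in the increments of $h$.
Bernstein's inequality takes the place of this monotonicity.

\begin{lemma}\label{lem:lip}
Let $h\in\R^N$ be random, and put $\ell_i=\max_{j:\{i,j\}\in\mathcal E}|h_i-h_j|$.
If $\sigma>0$ and $\E\ell_i^4\le\sigma^4$ for all $i$, then $\E\,\cD(h)\le34\sigma^2$.
\end{lemma}

\begin{proof}
Let $V_0=\mathcal V$, and $V_r=\{i:\ell_i>2^r\sigma\}$ for $r\ge1$.
Then $\Pr[i\in V_r]\le16^{-r}$.
Let $b_r$ be the maximum of $\cD(f)$ over complex vectors supported on $V_r$ with entries of modulus at most $1$.
Choose a maximizer for each possible set $V_r$.
Lemma~\ref{lem:bounded} then gives $\E b_r\le4\pi\cdot16^{-r}$.

Define
$$F_r(t)=\sum_{i,j\in V_r}L_{ij}\cos\big(t(h_i-h_j)\big).$$
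This is the value of $\cD$ at the vector $(e^{\sqrt{-1}\,th_i})_{i\in V_r}$, extended by zero.
Thus $F_r$ and $F_{r+1}$ both take values in $[0,b_r]$.
Every nonzero term of $F_r-F_{r+1}$ is diagonal or comes from an edge with an endpoint outside $V_{r+1}$, so its frequency is at most $2^{r+1}\sigma$.
Moreover $F_0''(0)=2\cD(h)$, and $F_r=0$ for large $r$.
By Bernstein's inequality,
$$2\cD(h)=\sum_{r\ge0}(F_r-F_{r+1})''(0)\le\sigma^2\sum_{r\ge0}4^{r+1}b_r.$$
Taking expectations gives $\E\,\cD(h)\le\frac{32\pi}3\sigma^2$.
\end{proof}

We apply these lemmas to a Gaussian projection of the vectors in Lemma~\ref{lem:dual}.
Such projections, with their loss of $\ln\Delta$, are used for vertex expansion in \cite{LRV,KLT}.
For the bound in terms of $N$ we smooth the projection and average over about $\ln\ln N$ scales.
The idea of averaging over scales comes from the Lipschitz extension theorem of Lee and Naor \cite{LN}.

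\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that for every $d\ge2$ and every connected graph $\G$ with $N\ge3$ vertices and maximum degree $\Delta$,
$$g_d(\G)\le C\,T(N,\Delta)\,a(\G).$$
\end{theorem}

\begin{proof}
Take $u_1,\dots,u_N$ from Lemma~\ref{lem:dual}.
Let $\gamma$ be a standard Gaussian vector and $h_i=\langle\gamma,u_i\rangle$.
Since $\sum_ih_i=0$, \eqref{eq:basic} gives
\begin{equation}\label{eq:test}
g(w)/a(\G)\le\E\,\cD(h).
\end{equation}
We use twice that a nonnegative variable $\xi$ with $\Pr[\xi>\tau]\le e^{-\tau}$ for all $\tau\ge0$ has $\E\xi^2\le2$.

\emph{The bound in terms of $\Delta$.}
Each increment of $h$ along an edge is a centered Gaussian of variance at most $1$.
Hence $\Pr[\ell_i^2>2\ln\Delta+2\tau]\le e^{-\tau}$.
Lemma~\ref{lem:lip} applies with $\sigma^2=2\ln\Delta+3$, and gives $\E\,\cD(h)=O(\ln\Delta)$.
This also settles the case $N<e^5$, because $\ln N/\ln\ln N\ge e$.

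\emph{Smoothing.}
Now let $N\ge e^5$.
For $t\ge1$ and $z\in\R^N$, put
$$H_t(z)=\frac1{\sqrt t}\ln\sum_j\exp\big(\sqrt t\,\langle\gamma,u_j\rangle-4t\|z-u_j\|^2\big).$$
Let $p_j$ be the summands, normalized to have sum $1$. Then
\begin{equation}\label{eq:grad}
\nabla_zH_t=8\sqrt t\sum_jp_j(u_j-z),\qquad\nabla_\gamma H_t=\sum_jp_ju_j.
\end{equation}
Fix a vertex $i$, and write $v_j=u_j-u_i$. Define
$$\Theta(t)=\sum_je^{-t\|v_j\|^2},\qquad
Z_\pm=\sum_j\exp\Big(\pm\sqrt t\,\langle\gamma,v_j\rangle-\tfrac32t\|v_j\|^2\Big).$$
The function $\Theta$ is nonincreasing with values in $[1,N]$, and $\E Z_\pm=\Theta(t)$.
By Markov's inequality, $\xi_\pm=\max\{0,\ln(Z_\pm/\Theta(t))\}$ satisfies $\Pr[\xi_\pm>\tau]\le e^{-\tau}$.

Suppose $\|z-u_i\|\le1$.
Then $\frac12\|v_j\|^2-1\le\|z-u_j\|^2\le2\|v_j\|^2+2$, and so
$$\sum_jp_je^{t\|v_j\|^2/2}
\le\frac{e^{12t}Z_+}{\sum_j\exp\big(\sqrt t\langle\gamma,v_j\rangle-8t\|v_j\|^2\big)}
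\le\frac{e^{12t}Z_+Z_-}{\Theta(5t)^2}.$$
The last step is the Cauchy--Schwarz inequality, together with $(8+\frac32)/2\le5$.
Jensen's inequality now gives, for all such $z$ at once,
\begin{equation}\label{eq:Y}
t\sum_jp_j\|v_j\|^2\le Y_t:=24t+2\xi_++2\xi_-+4\ln\frac{\Theta(t)}{\Theta(5t)}.
\end{equation}

\emph{Averaging over scales.}
Let $R=\lfloor\log_5\ln N\rfloor\ge1$.
Let $H$ and $Y$ be the averages of $H_t$ and $Y_t$ over $t=1,5,\dots,5^{R-1}$.
The logarithms in \eqref{eq:Y} telescope, and $5^R\le\ln N$. Therefore
\begin{equation}\label{eq:Ynorm}
(\E Y^2)^{1/2}\le\frac{6\cdot5^R+4\ln N}R+4\sqrt2\le\frac{12\ln N}R.
\end{equation}
The variable $Y$ depends on $i$, but this bound and the function $H$ do not.

Put $h'_i=H(u_i)$ and $h''_i=h'_i-h_i$.
By \eqref{eq:grad} and \eqref{eq:Y}, on the unit ball around $u_i$ we have
$\|\nabla_zH_t\|^2\le128(Y_t+t)\le134Y_t$, and hence $\|\nabla_zH\|^2\le134Y$.
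This ball contains the vectors of all neighbors of $i$.
Lemma~\ref{lem:lip} and \eqref{eq:Ynorm} give $\E\,\cD(h')=O(\ln N/R)$.

Since $t\ge1$, the same two formulas give $\|\nabla_\gamma h''_i\|^2\le Y$.
By the Gaussian Poincar\'e inequality, $\Var h''_i\le12\ln N/R$.
As $\E h=0$, we can write $h=(h'-\E h')-(h''-\E h'')$.
Nonnegativity of $\cD$ and Lemma~\ref{lem:bounded} yield
$$\E\,\cD(h)\le2\,\E\,\cD(h')+8\pi\max_i\Var h''_i=O\Big(\frac{\ln N}{\ln\ln N}\Big).$$
Together with \eqref{eq:test}, this proves the theorem.
\end{proof}

\subsection{Topologies with Nearly the Rate of the Complete Graph}

The construction combines Chebyshev acceleration \cite{GV} with random sampling of the generators of a Cayley graph \cite{AR}.
The Chebyshev polynomial makes the signed weights fast.
The high dimension keeps every sampled edge short, which makes all nonnegative weights slow.

\begin{theorem}\label{thm:example}
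Fix an integer $b\ge4$.
For every sufficiently large integer $q$, with $m=bq$, there is a connected graph $\G_{b,q}$ with $N=(100q)^m$ vertices and maximum degree at most $e^{10m}$ such that, for every $d\ge2$,
$$g_d(\G_{b,q})\ge\Big(1-\frac2b\Big)g_d(\mathcal K_N)\ge\frac1N,\qquad
g_d^+(\G_{b,q})\le\frac{1300\,b^2}{mN}.$$
\end{theorem}

\begin{proof}
\emph{The polynomial.}
Consider the random walk on $\mathbb Z^m$ whose steps have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.
One step has characteristic function $\chi(\vartheta)=\prod_l\cos^2(\vartheta_l/2)$.
The characters of $\mathbb Z_q^m$ are indexed by $\vartheta\in\frac{2\pi}q\{0,\dots,q-1\}^m$.
For $\vartheta\ne0$ we have $0\le\chi(\vartheta)\le\cos^2(\pi/q)$.

Define $p(x)=\sum_{j=0}^mc_jx^j$ by
$$p(\cos^2\alpha)=\frac{\sin((2m+1)\alpha)}{(2m+1)\sin\alpha}.$$
Then $p(1)=1$, and for $\vartheta\ne0$,
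\begin{equation}\label{eq:p}
|p(\chi(\vartheta))|\le\frac1{(2m+1)\sin(\pi/q)}\le\frac1{4b}.
\end{equation}
Here $(2m+1)p(x^2)$ is the Chebyshev polynomial $\mathsf U_{2m}(x)$ of the second kind.
The recurrence $\mathsf U_{j+1}=2x\mathsf U_j-\mathsf U_{j-1}$ gives $\Lambda:=\sum_j|c_j|\le9^m$.

\emph{Sampling.}
Draw a pair $(\varepsilon,v)$ as follows.
Choose $j$ with probability $|c_j|/\Lambda$, let $\varepsilon$ be the sign of $c_j$, and let $v$ be the position of the walk after $j$ steps.
Then
$$\E\big[\Lambda\varepsilon(1-\cos\langle\vartheta,v\rangle)\big]=1-p(\chi(\vartheta)).$$
Take $M=100^m$ independent pairs $(\varepsilon_r,v_r)$.
With $S_v$ the translation by $v$ on $\mathbb Z_q^m$, define the matrix of order $n=q^m$
$$P=I-\frac\Lambda M\sum_{r=1}^M\varepsilon_r\Big(I-\frac{S_{v_r}+S_{-v_r}}2\Big).$$
It is symmetric, $P\one=\one$, and $\kappa(P)\le1+2\Lambda\le3\cdot9^m$.
Its eigenvalue at $\vartheta$ has mean $p(\chi(\vartheta))$.
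By Hoeffding's inequality, the probability that some eigenvalue differs from its mean by more than $1/(4b)$ is at most
$$2q^m\exp\Big(-\frac{(100/81)^m}{128\,b^2}\Big),$$
which tends to $0$ as $q\to\infty$.

Given $j$, the coordinates of $v$ are independent.
Each coordinate $y$ satisfies $\E e^{\tau y}=\cosh^{2j}(\tau/2)\le e^{m\tau^2/4}$.
Averaging over a centered Gaussian $\tau$ of variance $1/m$ gives $\E e^{y^2/(2m)}\le\sqrt2$.
Hence the probability that some $\|v_r\|^2$ exceeds $12m^2$ is at most $(100\sqrt2\,e^{-6})^m$, which also tends to $0$.
In view of \eqref{eq:p}, for large $q$ we can fix a sample with
\begin{equation}\label{eq:sample}
\|P-J_n/n\|\le\frac1{2b},\qquad\|v_r\|^2\le12m^2\quad\text{for all }r.
\end{equation}

\emph{The topology.}
The vertex set is $\mathbb Z_q^m\times\{1,\dots,M\}$.
Two distinct vertices are adjacent when their first coordinates differ by $0$ or by some $\pm v_r$ modulo $q$.
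The graph is connected because the eigenvalue $1$ of $P$ is simple.
Its degree is at most $(2M+1)M\le e^{10m}$.

\emph{Real weights.}
Use the block weights of $P$.
In Theorem~\ref{thm:block} we have $\epsilon\le108\,(9/10)^m$, which is at most $1/(2b)$ for large $q$.
Corollary~\ref{cor:block} applies with $\delta\le1/b$.
Together with $g_d(\mathcal K_N)\ge2/N$, it gives the first claim.

\emph{Nonnegative weights.}
To a vertex with first coordinate $x$, assign the vector $(e^{2\pi\sqrt{-1}\,x_l/q})_{l\le m}$.
These vectors sum to zero, and each has squared norm $m$.
By \eqref{eq:sample}, the squared distance along an edge is at most $(2\pi/q)^2\cdot12m^2=48\pi^2b^2$.
Thus $\lambda_2(L(w))\,mN\le48\pi^2b^2$ whenever $w\ge0$ and $W=1$.
Lemma~\ref{lem:plus} gives $g_d^+\le128\pi^2b^2/(mN)$, which proves the second claim.
\end{proof}

\subsection{The Largest Speed-Up}\label{sec:worst}

\begin{theorem}\label{thm:main}
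There are absolute constants $c_1,c_2>0$ such that for all $d\ge2$, $N\ge3$ and $\Delta\ge2$,
$$c_1\,T(N,\Delta)\le\max_{\G}\frac{g_d(\G)}{g_d^+(\G)}\le c_2\,T(N,\Delta).$$
The maximum is over connected graphs with at least $3$ and at most $N$ vertices and with maximum degree at most $\Delta$, and $T$ is given by \eqref{eq:T}.
\end{theorem}

\begin{proof}
The function $T$ is at least $\ln2$, is bounded for $N\le16$, and is nondecreasing in both arguments for $N\ge16$.
The upper bound therefore follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:plus}.

The ratio is always at least $1$, so for the lower bound we may assume that $T=T(N,\Delta)$ is large.
Then $N$ is large as well.
Take $b=4$ and $q=\lfloor T/40\rfloor$, so that $T/20\le m\le T/10$.
We have $10m\le\ln\Delta$ and
$$m\ln(100q)\le\frac{\ln N}{10\ln\ln N}\,\ln(3\ln N)\le\ln N.$$
Hence $\G_{4,q}$ is admissible, and its ratio is at least $m/(1300\cdot16)$ by Theorem~\ref{thm:example}.
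\end{proof}

Table~\ref{tab:summary} compares the two problems in the range $N\le d^2$.

\begin{table}[ht]
\centering
\caption{Optimal values of $1-\mathrm{SLEM}$ for $N\le d^2$, with $a=a(\G)$.}\label{tab:summary}
\medskip
\begin{tabular}{|c|c|c|}\hline
Topology & Nonnegative weights & Real weights\\ \hline
Any connected graph & $2a/(2+a)$, by \cite{J} & at most $C\,T(N,\Delta)\,a$\\ \hline
Complete graph & $2/N$, by \cite{J} & $2/N$\\ \hline
$\G_{b,q}$ & at most $1300\,b^2/(mN)$ & at least $(1-2/b)\cdot2/N$\\ \hline
\end{tabular}
\end{table}

The proofs do not use that $D$ is a square.
They hold for every $D\ge2$ once $8/3$ is replaced by $4$ in Lemma~\ref{lem:plus}, with the corresponding change of constants afterwards.
We may then read $L_Q(w)$ as an exchange Hamiltonian on $N$ particles of dimension $D$.
Suppose that its ground space is exactly the symmetric subspace, and let $r$ be its energy gap divided by its largest eigenvalue.
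The best multiple of $w$ has $g=2r/(1+r)$, which lies between $r$ and $2r$.
Thus antiferromagnetic couplings raise the best value of $r$ on a given graph by a factor $O(T(N,\Delta))$, and this order is attained.

\section{Conclusion}\label{sec:end}

We have compared the FDTQC problem over real weights with its restriction to nonnegative weights.
The largest ratio of the two optimal spectral gaps has order $\min\{\ln\Delta,\ln N/\ln\ln N\}$ for every qudit dimension.
The nonnegative optimum is therefore within a constant factor of the true optimum on networks of bounded degree, and it can be off by an unbounded factor in general.
The upper bound also covers the Hilbert--Schmidt contraction factor of every two-body linear update that fixes the consensus states.
For the construction we proved a two-sided comparison between signed block weights and the complete graph, valid in all Specht modules.
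For convergent positive semidefinite averaging matrices and sufficiently large blocks, this comparison shows that all nontrivial induced graphs have the same spectral gap, although some of the weights may be negative.

\begin{thebibliography}{99}

\bibitem{Alon} G. Alon. Spectral comparison on Specht modules and mixing of the interchange process. arXiv:2610.22151 (2026).

\bibitem{AK} G. Alon and G. Kozma. Comparing with octopi. arXiv:1811.10537 (2018).

\bibitem{AR} N. Alon and Y. Roichman. Random Cayley graphs and expanders. \emph{Random Structures Algorithms} 5 (1994), 271--284.

\bibitem{AY} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Commun. Math. Phys.} 81 (1981), 89--96.

\bibitem{Boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954, Chapter 11.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

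\bibitem{CLR} P. Caputo, T. M. Liggett and T. Richthammer. Proof of Aldous' spectral gap conjecture. \emph{J. Amer. Math. Soc.} 23 (2010), 831--851.

\bibitem{CKMR} M. Christandl, R. K\"onig, G. Mitchison and R. Renner. One-and-a-half quantum de Finetti theorems. \emph{Commun. Math. Phys.} 273 (2007), 473--498.

\bibitem{EMD} B. M. Escher, R. L. de Matos Filho and L. Davidovich. General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology. \emph{Nature Physics} 7 (2011), 406--411.

\bibitem{Fiedler} M. Fiedler. Absolute algebraic connectivity of trees. \emph{Linear Multilinear Algebra} 26 (1990), 85--106.

\bibitem{GV} G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. \emph{Numer. Math.} 3 (1961), 147--168.

\bibitem{GHW} F. G\"oring, C. Helmberg and M. Wappler. Embedded in the shadow of the separator. \emph{SIAM J. Optim.} 19 (2008), 472--501.

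\bibitem{HKS} J. Hermon, G. Kozma and J. Salez. Universality of cutoff for the exclusion process. arXiv:2609.31187 (2026).

\bibitem{Jc} S. Jafarizadeh. Optimizing the convergence rate of the continuous time quantum consensus. arXiv:1509.05823 (2015).

\bibitem{J} S. Jafarizadeh. Optimizing the convergence rate of the quantum consensus: a discrete time model. arXiv:1510.05178 (2015).

\bibitem{JWX} F. G. Jeronimo, P. Wu and H. Xu. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590 (2026).

\bibitem{KSV} I. Klep, T. \v{S}trekelj and J. Vol\v{c}i\v{c}. Quantum Max $d$-Cut via qudit swap operators. arXiv:2503.20942 (2025).

\bibitem{KLT} T. C. Kwok, L. C. Lau and K. C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. arXiv:2203.06168 (2022).

\bibitem{LN} J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.} 160 (2005), 59--95.

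\bibitem{LRV} A. Louis, P. Raghavendra and S. Vempala. The complexity of approximating vertex expansion. In \emph{Proc. 54th IEEE FOCS} (2013), 360--369.

\bibitem{Mac} I. G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. Oxford University Press, 1995, Chapter I.

\bibitem{MST} L. Mazzarella, A. Sarlette and F. Ticozzi. Consensus for quantum networks: symmetry from gossip interactions. \emph{IEEE Trans. Automat. Control} 60 (2015), 158--172.

\bibitem{Nesterov} Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9 (1998), 141--160.

\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis. Convergence speed in distributed consensus and control. arXiv:math/0612682 (2006).

\bibitem{Sagan} B. Sagan. \emph{The Symmetric Group}, 2nd ed. Springer, 2001.

\bibitem{SDPJ} G. Shi, D. Dong, I. R. Petersen and K. H. Johansson. Reaching a quantum consensus: master equations that generate symmetrization and synchronization. arXiv:1403.6387 (2014).

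\bibitem{VK} A. M. Vershik and S. V. Kerov. Asymptotic theory of characters of the symmetric group. \emph{Funct. Anal. Appl.} 15 (1981), 246--255.

\bibitem{XB} L. Xiao and S. Boyd. Fast linear iterations for distributed averaging. \emph{Systems Control Lett.} 53 (2004), 65--78.

\bibitem{ZB} D. Zelazo and M. B\"urger. On the definiteness of the weighted Laplacian and its connection to effective resistance. arXiv:1408.2187 (2014).

\end{thebibliography}
\end{document}
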